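# Overlap-SAM: Tight Bounds on the Number of Perturbations for Certifying Linearized Long-Tailed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware methods for long-tailed data differ in how many weight perturbations they use. Focal-SAM uses one, while CC-SAM uses one for each of the $C$ classes. The generalization bounds given for both grow with the number of parameters. We determine how many perturbations are needed to remove this dependence. We consider the 0–1 loss of classifiers whose scores are affine in the parameters, with weightings chosen independently of the training inputs.

Suppose the parameter norm is at most $R$ perturbation radii, and the balanced error must be bounded by a constant multiple (at least 8) of the perturbed training loss plus $\Delta$. Assume that $R$ is large compared with the logarithm of the imbalance ratio, $\Delta$ is small, and there are sufficiently many classes. Then the optimal number of perturbations is $\Theta(R^2\log C/\Delta)$ for fixed disjoint groups of classes, $\Theta(R^2\log C\log(1/\Delta))$ for arbitrary fixed class weights, and $\Theta(R^2\log C)$ when examples may be grouped at random. In this regime no choice of focal weights suffices, but one perturbation per class is wasteful. For fixed $R$ and class sizes above a constant, $\Theta(\log^2C)$ overlapping class groups are necessary and sufficient to match the best guarantee of CC-SAM up to a constant factor.

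## 1. Introduction

In long-tailed classification, a model is trained on classes of very different sizes and evaluated with equal weight on every class. Sharpness-Aware Minimization (SAM; Foret et al., 2021) is a common way to reduce overfitting on the rare classes. ImbSAM (Zhou et al., 2023a) perturbs the weights against the tail classes only. CC-SAM (Zhou et al., 2023b) computes a separate perturbation for every class, so its number of backpropagations grows linearly with $C$.

Li et al. (2025) proposed Focal-SAM to avoid this cost. It uses one shared perturbation and gives each class its own weight. They bound the balanced risk by a multiple of the Focal-SAM objective plus a remainder of order $\tilde O(k/(Cn_C))$. Here $k$ is the number of parameters and $n_C$ is the size of the smallest class. This remainder is vacuous for overparameterized models. *Can better class weights remove the dependence on $k$, and if not, how many perturbations does it take?*

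We answer this question for linearized classifiers. Let $R$ bound the ratio of the parameter norm to the perturbation radius. Let $A\ge 8$ be the leading constant of the bound and $\Delta$ its remainder. Assume that $R$ is large compared with $A$ times the logarithm of the imbalance ratio, that $\Delta$ is small, and that $C$ is large enough (Thm. 4.3). For $C$-way classification, the optimal numbers are as follows.

| Each perturbation acts on | Optimal number of perturbations |
|---|---|
| one part of a fixed partition of the classes | $\Theta\big(\frac{R^2\ln C}{A}\cdot\frac1\Delta\big)$ |
| a fixed weighting of the classes | $\Theta\big(\frac{R^2\ln C}{A}\cdot\ln\frac1\Delta\big)$ |
| a possibly random weighting of the examples | $\Theta\big(\frac{R^2\ln C}{A}\big)$ |

Within this regime, our contributions are the following:

- We prove lower bounds for every weighting chosen independently of the training inputs. They show that a shared perturbation with class-specific penalties cannot replace separate perturbations in a dimension-free bound.
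- We introduce Overlap-SAM, in which every class belongs to a few overlapping groups. Its dependence on $1/\Delta$ is exponentially better than that of any fixed disjoint grouping, and it is optimal among fixed class weightings.
- We match all three lower bounds up to absolute constants. The main tool is a PAC-Bayesian inequality in which each class has its own noise level and the parameter norm is paid for only once.

## 2. Related Work

### 2.1 Long-Tailed Learning

The closest results are the PAC-Bayesian bounds for CC-SAM and Focal-SAM, both of which depend on $k$. Chen et al. (2026) perturb disjoint groups of classes, learned by clustering, with radii derived from a dimension-dependent bound. Deng & Pang (2026) analyze a sharpness-guided sampling rule. Class-dependent margin bounds appear in Cao et al. (2019) and Cortes et al. (2025).

To our knowledge, no earlier work determines how the best possible bound depends on the number and arrangement of the perturbations.

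### 2.2 Sharpness and Margins

Foret et al. (2021) observed that perturbing small batches separately improves generalization. Andriushchenko & Flammarion (2022) pointed out that the standard bound does not explain this. Schliserman et al. (2025) show that perfectly flat empirical minima can overfit for smooth convex losses, so uniform dimension-free bounds need some structure. They and Sun & Lin (2026) also prove bounds for the iterates of particular algorithms.

For a linear classifier, one perturbation per example amounts to a margin condition. Tight margin bounds for halfspaces follow from Grønlund et al. (2020) and Larsen & Schalburg (2025). We study the range between this extreme and a single shared perturbation. The earlier ideas used in our proofs are credited in App. A.1 and App. B.1.

## 3. Motivation

### 3.1 Problem Setup

The class sizes $n_1\ge\dots\ge n_C\ge1$ are fixed, with $n=\sum_in_i$ and $\pi_i=n_i/n$. The training set $S$ consists of independent examples $z_s\sim\mathcal D_{y_s}$, of which $n_i$ have label $y_s=i$. Define
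$$
\omega_s=\frac1{Cn_{y_s}},\qquad \beta=1+\Big\lfloor\log_2\frac{n_1}{n_C}\Big\rfloor,\qquad L_{bal}(w)=\frac1C\sum_{i=1}^CL_{\mathcal D_i}(w),
$$
where $L_{\mathcal D_i}(w)=\mathbb E_{z\sim\mathcal D_i}\ell(w;z)$. The weights $\omega_s$ sum to one, and we write $\omega(T)=\sum_{s\in T}\omega_s$.

**Losses.** A loss on $\mathbb R^k$ is *$q$-linear* if
$$
\ell(w;z)=\mathbf 1\Big\{\min_{1\le c\le q}\big(b_c(z)+\langle w,\phi_c(z)\rangle\big)\le0\Big\}
$$
for some measurable $b_c$ and $\phi_c$. If the scores of a $C$-way classifier are affine in $w$, its 0–1 loss is $(C-1)$-linear, with ties counted as errors. This covers linear heads and linearized fine-tuning, where $w$ is the displacement from the pretrained weights. A *problem* consists of a dimension $k$, a $q$-linear loss and distributions $\mathcal D_1,\dots,\mathcal D_C$.

**Designs.** A *design* with $m$ perturbations and leading constant $A$ is a nonnegative $m\times n$ matrix $\alpha$ with $\sum_j\alpha_{js}\le A$ for every $s$. Its objective is
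$$
L_S^\alpha(w)=\sum_{j=1}^m\ \max_{\|\epsilon\|_2\le\rho}\ \sum_{s=1}^n\alpha_{js}\,\omega_s\,\ell(w+\epsilon;z_s).
$$
We consider three nested families:

- An *example design* is arbitrary. It may be random, provided it is independent of $S$.
- A *class design* is deterministic, and $\alpha_{js}$ depends on $s$ only through $y_s$.
- A *partition design* is a class design in which each class has nonzero weight in at most one row.

A design *certifies* $\Delta$ if, for every problem, with probability at least $2/3$,
$$
L_{bal}(w)\le L^\alpha_S(w)+\Delta\qquad\text{for all }\|w\|_2\le R\rho. \tag{1}
$$
Uniformity in $w$ makes the bound applicable to trained weights. Let $m_{\rm ex}$, $m_{\rm class}$ and $m_{\rm part}$ be the least $m$ for which a design of the respective family certifies $\Delta$. Throughout,
$$
\Lambda=\ln(2q/\Delta).
$$

### 3.2 Limitations of Focal-SAM and CC-SAM

**Focal-SAM.** With $L_S^i(w)=\frac1n\sum_{y_s=i}\ell(w;z_s)$ and $\lambda,\gamma\ge0$, the Focal-SAM objective is
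$$
L_S^{FS}(w)=\sum_iL_S^i(w)+\lambda\max_{\|\epsilon\|_2\le\rho}\sum_i(1-\pi_i)^\gamma\big[L_S^i(w+\epsilon)-L_S^i(w)\big].
$$
The empirical term in the bound of Li et al. is $2L_S^{FS}/(C\pi_C)$. Apart from unperturbed training losses, this is a class design with $m=1$ and weights $2\lambda(1-\pi_i)^\gamma\pi_i/\pi_C$.

A simple example shows that the remainder $k/(Cn_C)$ really occurs. Take a set $I$ of classes with $n_i\le2n_C$, and let $k=2\sum_{i\in I}n_i$. An example of class $i\in I$ picks one of $2n_i$ coordinates reserved for that class, uniformly at random. It is misclassified when that coordinate of $w$ is at most zero. The other classes are never misclassified.

If coordinate $l$ is picked $N_l$ times in $S$, set $w_l=R\rho\sqrt{2N_l/k}$. Then $\|w\|_2=R\rho$, there are no training errors, and a perturbation can misclassify at most $k/(2R^2)$ training examples. At least half the coordinates of each class are unseen, so $L_{bal}(w)\ge|I|/(2C)\ge k/(8Cn_C)$. Hence, for $R^2\ge16\lambda$,
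$$
L_{bal}(w)-\frac{2L_S^{FS}(w)}{C\pi_C}\ge\frac{k}{16\,Cn_C}.
$$

**CC-SAM.** With a common radius and total weight $A$, CC-SAM is the partition design with $m=C$ and one class per row. The obvious way to reduce its cost is to merge classes into fewer disjoint groups. We will see that the remainder then grows in proportion to the saving.

## 4. Methodology

### 4.1 Overlapping Class Groups

**Overlap-SAM** has two integer parameters, $r$ and $M$.

1. Before training, draw $r$ independent random partitions of the classes into $M$ parts each, and freeze them.
2. Give each of the $m=rM$ parts its own perturbation.
3. Give each class weight $A/r$ in each of the $r$ parts that contain it.

We take $r=\Theta(\ln(1/\Delta))$ and $M=\Theta(R^2\Lambda/A)$. The overlap ensures that every set of about $\Delta C$ classes is spread over many groups. A model therefore cannot confine its overfitting to classes that only a few perturbations examine.

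### 4.2 Lower Bounds on the Number of Perturbations

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $A\ge1$, $R\ge128\beta A$, $0<\Delta\le10^{-6}$ and $Cn_C\Delta\ge128\beta^2\Lambda$. Suppose that a design with $m$ perturbations and leading constant $A$ certifies $\Delta$.*

*(a) If it is a partition design, then $m\ge c_0R^2\ln(2q)/(A\Delta)$.*

*(b) If it is a class design and $\Delta\ge1/(qR)$, then $m\ge c_0R^2\Lambda\ln(1/\Delta)/A$.*

*(c) If it is any example design and $\Delta\ge1/(qR)$, then $m\ge c_0R^2\Lambda/A$.*

*(d) If it is a class design, then $\Delta\ge c_0R^2\ln(2q)/(AC)$, regardless of $m$.*

The proof is in App. A. For $q\le C-1$, the hard problems are $C$-way classifiers with affine scores. The vector that violates (1) makes no training errors, so adding unperturbed training losses to the bound does not help. Using radii smaller than $\rho$ in some rows does not help either, since it only decreases $L_S^\alpha$. The Hessian term of Li et al. is addressed in Remark A.3.

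### 4.3 Matching Generalization Bounds

**Theorem 4.2.** *There is an absolute constant $K_0$ with the following property. Let $A\ge8$, $R\ge1$ and $\Delta,\delta\in(0,1/2]$, and assume*
$$
Cn_C\,\Delta\ge K_0\big(R^2\Lambda+\ln(1/\delta)\big). \tag{2}
$$
*For every problem, (1) holds with probability at least $1-\delta$ for each of the following designs with leading constant $A$.*

*(a) Any partition into $m$ groups of at most $2C/m$ classes, with all nonzero weights equal to $A$, provided that $m\ge K_0R^2\ln(2q)/(A\Delta)$.*

*(b) A fixed Overlap-SAM design with $m\le\lceil K_0R^2\Lambda\ln(1/\Delta)/A\rceil$, provided that $AC\Delta\ge K_0R^2\Lambda$.*

*(c) A random partition of the examples with $m\le\lceil K_0R^2\Lambda/A\rceil$.*

The designs do not depend on the problem. The proof is in App. B. Combining the two theorems gives our main result, whose parameter conditions are checked in App. C.

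**Theorem 4.3.** *There is an absolute constant $K$ such that, whenever*
$$
A\ge8,\qquad R\ge K\beta A,\qquad \frac1{qR}\le\Delta\le\frac1K,\qquad C\min\{A,n_C\}\ge\frac{KR^2\Lambda}{\Delta},
$$
*we have, with absolute implied constants,*
$$
m_{\rm part}=\Theta\Big(\frac{R^2\ln(2q)}{A\Delta}\Big),\qquad
m_{\rm class}=\Theta\Big(\frac{R^2\Lambda\ln(1/\Delta)}{A}\Big),\qquad
m_{\rm ex}=\Theta\Big(\frac{R^2\Lambda}{A}\Big).
$$

For $q=C-1$, the conditions on $R$ and $C$ force $\Delta\ge1/C$. The requirement $\Delta\ge1/(qR)$ is then automatic and $\Lambda=\Theta(\ln C)$. This gives the table in Sec. 1.

**Corollary 4.4.** *Let $q=C-1$, $8\le A\le n_C$ and $R\ge K\beta A$. Suppose that $\Delta_*:=R^2\ln C/(AC)\le1/(3K^2)$. Then CC-SAM certifies $3K\Delta_*$, and no class design certifies $c_0\Delta_*/2$. At $\Delta=3K\Delta_*$,*
$$
m_{\rm part}=\Theta(C),\qquad m_{\rm class}=\Theta\Big(\frac{R^2}{A}\,\ln C\,\ln\frac1{\Delta_*}\Big).
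$$

Under their stated conditions, these results have three consequences.

- **Class weights cannot replace perturbations.** The constant $A$ and the count $m$ enter through their product. Focal-SAM has $m=1$ and $A\le2\lambda n_1/n_C$. Once $R$ is large, it cannot certify a small remainder for any $\gamma$, or for any other weight profile with the same leading constant.
- **CC-SAM has the best remainder among class designs, but not the best cost.** For fixed $R$ and $A$, Overlap-SAM reaches the same order with $\Theta(\ln^2C)$ perturbations instead of $C$.
- **A dimension-free fast rate requires going beyond fixed class weights.** By Thm. 4.1(d), the remainder of a class design stays bounded away from zero as all class sizes grow proportionally. In contrast, Thm. 4.2(c) allows $\Delta=\tilde O(R^2/(nC\pi_C))$. This is the rate of Li et al. with $k$ replaced by $R^2$.

## 5. Conclusion

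For linearized classifiers in the regime of Thm. 4.3, we have determined how many perturbations a dimension-free bound on the balanced error requires. The answer depends strongly on whether class groups may overlap.

The results concern bounds that hold uniformly over a norm ball and use exact inner maxima. They do not describe the iterates of a particular optimizer. In particular, a mini-batch implementation computes a new perturbation for every batch and is closer to an example design than to its full-batch objective. Weights or groups learned from the inputs are not covered. We count perturbations rather than arithmetic operations, and our constants are large and unoptimized. Whether Overlap-SAM helps in practice remains untested.

## References

- Andriushchenko, M. and Flammarion, N. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- Auer, P. and Ortner, R. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.
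- Bergmans, P. A simple converse for broadcast channels with additive white Gaussian noise. *IEEE Trans. Inf. Theory*, 1974.
- Cao, K., Wei, C., Gaidon, A., Aréchiga, N., and Ma, T. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Chen, S., Liu, Y., Wang, Y., Wang, Y., and Lu, X. Reframing long-tailed learning via loss landscape geometry. arXiv:2603.21217, 2026.
- Cortes, C., Mao, A., Mohri, M., and Zhong, Y. Balancing the scales: A theoretical and algorithmic framework for learning from imbalanced data. arXiv:2502.10381, 2025.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- Deng, J. and Pang, J. From perturbation correction to geometry-aware sampling. arXiv:2607.21999, 2026.
- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
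- Grønlund, A., Kamma, L., and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. *NeurIPS*, 2002.
- Larsen, K. G. and Schalburg, N. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- Li, S., Xu, Q., Yang, Z., Wang, Z., Zhang, L., Cao, X., and Huang, Q. Focal-SAM: Focal sharpness-aware minimization for long-tailed classification. *ICML*, 2025.
- Radhakrishnan, J. and Ta-Shma, A. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.
- Schliserman, M., Vansover-Hager, S., and Koren, T. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.
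- Sun, T. and Lin, J. Generalization of sharpness-aware minimization with interpolating neural networks. arXiv:2611.35400, 2026.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Zhou, Y., Qu, Y., Xu, X., and Shen, H. ImbSAM: A closer look at sharpness-aware minimization in class-imbalanced recognition. *ICCV*, 2023a.
- Zhou, Z., Li, L., Zhao, P., Heng, P., and Gong, W. Class-conditional sharpness-aware minimization for deep long-tailed recognition. *CVPR*, 2023b.

# Appendix

By rescaling the parameters, we assume $\rho=1$ throughout. All norms are Euclidean.

## A. Proof of Theorem 4.1

### A.1 Framework of the Proof

Define the *load* of a set $I$ of classes by
$$
\Gamma(I)=\sum_{j=1}^m\ \max_{s:\,y_s\in I}\alpha_{js}.
$$

1. On a set of small load, a model can overfit without the objective detecting it (Lem. A.1).
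2. Every class design with few rows has a large set of small load (Lem. A.2).
3. Each part of the theorem follows from a choice of $I$.

Step 1 combines two known ways of constructing bad interpolators. The first places errors on unsampled points, as in Auer & Ortner (2007) and Grønlund et al. (2020). The second uses a coordinate or label that no training example tests, as in Shalev-Shwartz et al. (2010) and Daniely & Shalev-Shwartz (2014). The new task is to control all $m$ weighted perturbations at once. Step 2 is a weighted analogue of the degree lower bound for dispersers (Radhakrishnan & Ta-Shma, 2000).

### A.2 Overfitting on a Set of Small Load

**Lemma A.1.** *Let $A\ge1$, $R\ge128\beta A$, $1/R\le p\le1/4$ and $t=\log_4(q/p)$. Let $I$ satisfy $n_C|I|\ge128\beta^2t/p$. There is a problem such that, for every deterministic matrix $\alpha$ with leading constant $A$ and $\Gamma(I)\le tR^2/640$, the following holds with probability at least $1/2$. Some $w$ with $\|w\|=R$ makes no training errors and satisfies*
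$$
L_{bal}(w)-L_S^\alpha(w)\ge\frac{p|I|}{64C}.
$$

*Proof.* **The problem.** Split $I$ into at most $\beta$ *bands* according to $\lfloor\log_2(n_i/n_C)\rfloor$. Keep only the bands with at least $|I|/(2\beta)$ classes. Together they contain at least $|I|/2$ classes.

A kept band $B$ has $N_B\ge64\beta t/p$ training examples. Give it $M_B=\lceil N_B/t\rceil$ *cells*, so that
$$
N_B/t\le M_B\le2N_B/t,\qquad pM_B\ge64\beta.
$$
For each cell $l$ of band $B$, define
$$
\mu_l=\frac{|B|}{CM_B},\qquad r_B=\Big\lceil\frac{pM_B}8\Big\rceil,\qquad V=\sum_B\frac{r_B|B|}{CM_B},\qquad b_l=R\sqrt{\mu_l/V}.
$$
Then
$$
V\ge\frac p8\sum_l\mu_l\ge\frac{p|I|}{16C}. \tag{3}
$$

There is one parameter $w_{l,c}$ for each cell $l$ and each $c\in[q]$. An example from a class in $B$ consists of a uniform cell $l$ of $B$ and an independent uniform subset $Q\subseteq[q]$. It is misclassified exactly when $w_{l,c}\ge b_l$ for some $c\in Q$. Examples of all other classes are never misclassified.

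This loss is $q$-linear. When $q\le C-1$, it is the 0–1 loss of a classifier on inputs $(y,l,Q)$. The true class has score $0$, the $c$-th wrong class has score $w_{l,c}-b_l$ if $c\in Q$, and all remaining scores are $-1$.

**The overfitting vector.** Call a cell *free* if some $c\in[q]$ belongs to none of the sets $Q$ of its training examples. Given that cell $l$ contains $N_l$ training examples, it is free with probability
$$
f(N_l)=1-(1-2^{-N_l})^q.
$$
Since $\mathbb EN_l\le t$, we have $N_l\le2t$ with probability at least $1/2$. In that case $f(N_l)\ge1-e^{-q4^{-t}}=1-e^{-p}\ge p/2$. So each cell is free with probability at least $p/4$.

For distinct cells $l,l'$ of one band, the events of being free are nonpositively correlated. Indeed, they are independent given the counts, and $f(N_l)$ is nonincreasing in $N_l$ while $\mathbb E[f(N_{l'})\mid N_l]$ is nondecreasing in $N_l$. The number of free cells in $B$ thus has variance at most its mean, and its mean is at least $pM_B/4$. By Chebyshev's inequality, it is below $pM_B/8$ with probability at most $16/(pM_B)\le1/(4\beta)$.

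Therefore, with probability at least $3/4$, every band $B$ has at least $r_B$ free cells. Choose $r_B$ of them. In each, set one unused coordinate $w_{l,c}$ to $b_l$, and set all other coordinates to zero. Then $\|w\|=R$ and $L_{bal}(w)=V/2$. Every coordinate tested by a training example is zero, so there are no training errors.

**The perturbed loss.** To cause a training error in cell $l$, a perturbation needs a coordinate of size at least $b_l$ in that cell. Hence the cells in which one perturbation causes training errors have total mass $\sum\mu_l\le V/R^2$.

Class sizes within a band differ by a factor of at most two. Every example $s$ in cell $l$ of band $B$ therefore has
$$
\omega_s\le\frac{2|B|}{CN_B}\le\frac{4\mu_l}t.
$$
Let $X_{jl}$ be the sum of $\alpha_{js}$ over the training examples in cell $l$. Put
$$
a_j=\max_{s:\,y_s\in I}\alpha_{js},\qquad x_j=\max_l\mathbb EX_{jl},\qquad\tau_j=4a_j+Rx_j.
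$$
Then $\sum_ja_j=\Gamma(I)$. The mean $\mathbb EX_{jl}$ is the same for all cells of a band, so $\sum_jx_j\le\sum_BAN_B/M_B\le\beta At$. Using $X_{jl}\le\tau_j+(X_{jl}-\tau_j)_+$, we obtain
$$
L_S^\alpha(w)\le Z:=\frac4t\sum_j\Big[\frac{\tau_jV}{R^2}+\sum_l\mu_l(X_{jl}-\tau_j)_+\Big].
$$
The variable $Z$ is defined for every $S$, and we bound its unconditional mean.

Rows with $a_j=0$ contribute nothing. For the other rows, $X_{jl}/a_j$ is a sum of independent variables in $[0,1]$. Since $R^u\le1+Ru$ on $[0,1]$ and $R\ge e$,
$$
\mathbb E\,R^{X_{jl}/a_j}\le e^{Rx_j/a_j}\le R^{Rx_j/a_j}.
$$
As $u_+\le R^u$ for all real $u$, this gives $\mathbb E(X_{jl}-\tau_j)_+\le a_jR^{-4}$. By (3), $\sum_l\mu_l\le8V/p\le R^2V$. Therefore
$$
\mathbb EZ\le\frac{4V}{tR^2}\big(5\Gamma(I)+R\beta At\big)\le4V\Big(\frac1{128}+\frac1{128}\Big)=\frac V{16}.
$$
By Markov's inequality, $Z\le V/4$ with probability at least $3/4$. With probability at least $1/2$ both events occur, and the gap is at least $V/4$. Now apply (3). ∎

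### A.3 Finding a Set of Small Load

**Lemma A.2.** *For every class design and every $\theta>0$, there is a set $I$ with*
$$
|I|\ge\tfrac12e^{-\theta}C\qquad\text{and}\qquad\Gamma(I)\le2A(1+m/\theta).
$$

*Proof.* Write $\alpha_{ji}$ for the weight of class $i$ in row $j$. Draw independent exponential variables $\tau_1,\dots,\tau_m$ with mean $A/\theta$, and let
$$
I=\{i:\alpha_{ji}\le\tau_j\text{ for all }j\}.
$$
Then $\Gamma(I)\le\sum_j\tau_j$, and $\Pr(i\in I)=\exp(-\theta\sum_j\alpha_{ji}/A)\ge e^{-\theta}$. By memorylessness,
$$
\mathbb E\Big[\sum_j\tau_j\ \Big|\ i\in I\Big]=\sum_j\alpha_{ji}+\frac{mA}\theta\le A(1+m/\theta).
$$
Let $E$ be the event $\sum_j\tau_j\le2A(1+m/\theta)$. Markov's inequality gives $\Pr(E\mid i\in I)\ge1/2$. Hence $\mathbb E[|I|\mathbf 1_E]\ge Ce^{-\theta}/2$, and some outcome has both required properties. ∎

### A.4 Proof of Thm. 4.1

We use repeatedly that $t\ge1$ and $R\ge128A$, so that $2A\le tR^2/1280$.

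**Parts (a) and (d).** Take $p=1/4$, so that $\frac12\ln(2q)\le t\le\Lambda$. Any $I$ with $|I|>256\Delta C$ meets the size condition of Lem. A.1 and has $p|I|/(64C)>\Delta$. Since the design certifies $\Delta$, every such $I$ has $\Gamma(I)>tR^2/640$.

For (a), assign each class to its row, placing classes of zero weight arbitrarily. Let $I$ be the union of the $\lfloor256\Delta m\rfloor+1$ largest groups. Then $|I|>256\Delta C$, so
$$
A(256\Delta m+1)\ge\Gamma(I)>tR^2/640.
$$
This gives $256A\Delta m>tR^2/1280$, as required.

For (d), let $I$ be any $\lfloor256\Delta C\rfloor+1$ classes. A class design has $\Gamma(I)\le A|I|$, so the same computation applies with $C$ in place of $m$.

**Parts (b) and (c).** Take $p=\max\{\Delta^{1/3},1/R\}$. If $p=\Delta^{1/3}$, then $q/\Delta\le(q/p)^3$. If $p=1/R$, then $q/\Delta\le q^2R\le(q/p)^2$. In both cases $\Lambda/9\le t\le\Lambda$.

Any $I$ with $|I|\ge\Delta^{1/3}C$ meets the size condition of Lem. A.1, because $pn_C|I|\ge Cn_C\Delta$. It also has $p|I|/(64C)\ge\Delta^{2/3}/64>\Delta$.

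For (c), take $I=[C]$, so that $\Gamma(I)\le Am$. If $Am\le tR^2/640$, then every realization of the design violates (1) with probability at least $1/2$ on one and the same problem. Hence $Am>tR^2/640$.

For (b), apply Lem. A.2 with
$$
\theta=\tfrac13\ln(1/\Delta)-\ln2\ \ge\ \tfrac16\ln(1/\Delta).
$$
The resulting set has $|I|\ge\Delta^{1/3}C$, so $2A(1+m/\theta)\ge\Gamma(I)>tR^2/640$. Thus $Am>\theta tR^2/2560$. ∎

**Remark A.3.** The same gaps occur for a smooth bounded loss whose Hessian vanishes at the overfitting vector. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\xi,\infty)$. In Lem. A.1, use the loss $1-\prod_{c\in Q}(1-\psi(b_l-w_{l,c}))$.

There are finitely many sets of cells. So for small $\xi$, a perturbation still creates training loss only in cells of total mass at most $V/R^2$. At our vector $w$, each argument of $\psi$ is $0$ or $b_l$. There the loss keeps its value and all its derivatives vanish. Thus a correction proportional to a Hessian trace does not affect the lower bounds.

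## B. Proof of Theorem 4.2

### B.1 Framework of the Proof

1. Bound $L_{bal}$ by the training error under Gaussian noise whose variance is inversely proportional to the class size (Lem. B.1).
2. Show that one perturbation can misclassify many examples that are each close to an error (Lem. B.2).
3. Show that these examples are spread over the rows of the design (Lem. B.3 and App. B.5).

Gaussian smoothing of linear classifiers follows Langford & Shawe-Taylor (2002). The change of measure in Lem. B.1 follows Catoni (2007) and Xu & Raginsky (2017). Conditioning on the classes in order of their noise level is inspired by the converse for degraded Gaussian broadcast channels (Bergmans, 1974). Lem. B.3 uses the standard random construction of dispersers and extractors (see Radhakrishnan & Ta-Shma, 2000).

### B.2 A PAC-Bayesian Inequality with Class-Wise Noise

Let $g\sim\mathcal N(0,I_k)$. For $v>0$, define $p_s(w)=\mathbb E_g\,\ell(w+\sqrt{v\omega_s}\,g;z_s)$.

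**Lemma B.1.** *Fix $v>0$. With probability at least $1-\delta$, for all $w$,*
$$
\frac38L_{bal}(w)\le\sum_s\omega_sp_s(w)+\frac{\|w\|^2}v+\frac{2\ln(1/\delta)}{Cn_C}.
$$

*Proof.* Let $S_i$ be the sample of class $i$, let $\hat L_i$ be its average loss, and write $S_{>i}=(S_{i+1},\dots,S_C)$. Put $\theta=v/C$ and
$$
\Phi_i(u)=\tfrac34L_{\mathcal D_i}(u)-\hat L_i(u),\qquad
G(w)=\sum_i\mathbb E_g\Phi_i\big(w+\sqrt{\theta/n_i}\,g\big)-\frac{\|w\|^2}\theta.
$$
A point of a halfspace remains in it under centered Gaussian noise with probability at least $1/2$. Thus smoothing reduces $L_{\mathcal D_i}(w)$ by at most a factor of two. After dividing $G$ by $C$, it suffices to prove that for every $\tau>0$,
$$
\Pr\big(\sup_wG(w)>\tau\big)\le e^{-n_C\tau/2}.
$$

Call this event $E$ and assume $\Pr(E)>0$. From now on, draw $S$ conditionally on $E$. Since $G$ is continuous, we may let $W$ be the first rational vector, in a fixed enumeration, with $G(W)>\tau$. Note that $\|W\|^2\le\theta C$.

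Let $Y_a=W+\sqrt\theta\,g_a$ for independent standard Gaussians $g_1,g_2,\dots$, and write $Y^t=(Y_1,\dots,Y_t)$. Let $U_i$ be the mean of $Y_1,\dots,Y_{n_i}$. Given $S$, it has law $\mathcal N(W,(\theta/n_i)I_k)$.

**Change of measure.** For fixed $u$ and an unconditioned sample $S_i\sim\mathcal D_i^{n_i}$,
$$
\mathbb E\,e^{n_i\Phi_i(u)/2}\le\exp\Big(n_iL_{\mathcal D_i}(u)\big[\tfrac38-(1-e^{-1/2})\big]\Big)\le1.
$$
Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le KL(Q\|P)+\ln\mathbb E_Pe^f$ conditionally on $(Y^{n_i},S_{>i})$. This gives
$$
\frac{n_i}2\,\mathbb E\,\Phi_i(U_i)\le I(S_i;Y^{n_i}\mid S_{>i})+k_i, \tag{4}
$$
where $k_i=\mathbb E\,KL(\mathrm{Law}(S_i\mid S_{>i})\,\|\,\mathcal D_i^{n_i})\ge0$. By the chain rule, $\sum_ik_i=\ln(1/\Pr(E))$.

**Summing the information terms.** For $0\le i\le C$, define
$$
F_i(t)=\tfrac1tI(W;Y^t\mid S_{>i}).
$$
Since $Y^t$ is independent of $S$ given $W$, the chain rule yields
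$$
\tfrac1tI(S_i;Y^t\mid S_{>i})=F_i(t)-F_{i-1}(t).
$$
Moreover, $F_i(t)$ is the average over $a\le t$ of $h(Y_a\mid Y^{a-1},S_{>i})-h(\sqrt\theta g)$, where $h$ is differential entropy. These terms are nonincreasing in $a$, because the $Y_a$ are conditionally exchangeable and conditioning reduces entropy. So each $F_i$ is nonincreasing. Using $n_i\ge n_{i+1}$,
$$
\begin{aligned}
\sum_{i=1}^C\frac{I(S_i;Y^{n_i}\mid S_{>i})}{n_i}
&=F_C(n_C)-F_0(n_1)+\sum_{i=1}^{C-1}\big[F_i(n_i)-F_i(n_{i+1})\big]\\
&\le F_C(1)=I(W;Y_1)\le\frac{\mathbb E\|W\|^2}{2\theta}.
\end{aligned}
$$
The last step uses $I(W;Y_1)\le\mathbb E\,KL(\mathcal N(W,\theta I_k)\,\|\,\mathcal N(0,\theta I_k))$.

Multiply (4) by $2/n_i$ and sum over $i$. We obtain $\tau\le\mathbb EG(W)\le2\ln(1/\Pr(E))/n_C$, as required. ∎

### B.3 From Nearby Errors to a Shared Perturbation

Fix $w$. Let $d_s$ be its distance to the error set $\{u:\ell(u;z_s)=1\}$, with $d_s=\infty$ if that set is empty. The error set is a union of at most $q$ closed halfspaces, or the whole space. The Gaussian tail bound therefore gives
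$$
p_s\le q\exp\big(-d_s^2/(2v\omega_s)\big). \tag{5}
$$
Put $\kappa=1/20000$.

**Lemma B.2.** *Let $T$ be a set of examples with $d_s^2\le\kappa$ for all $s\in T$. Let $h_s\in[0,1]$ satisfy $\sum_{s\in T}h_sd_s^2\le\kappa$. Then*
$$
\max_{\|\epsilon\|\le1}\sum_{s\in T}\omega_s\,\ell(w+\epsilon;z_s)\ge0.45\sum_{s\in T}\omega_sh_s.
$$

*Proof.* For each $s\in T$, choose a unit vector $\nu_s$ such that $\langle\epsilon,\nu_s\rangle\ge d_s$ implies $\ell(w+\epsilon;z_s)=1$. The inward normal of a nearest error halfspace has this property. Draw $\chi_s\sim\mathrm{Bernoulli}(h_s)$ and $g_s\sim\mathcal N(0,1)$, all independent, and set
$$
\epsilon=10\sum_{s\in T}\chi_sg_sd_s\nu_s.
$$
Condition on any $\chi$ with $\chi_s=1$. Then $\langle\epsilon,\nu_s\rangle$ is a centered Gaussian with standard deviation at least $10d_s$. It is at least $d_s$ with probability at least $0.46$, also when $d_s=0$.

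Next, $\mathbb E[\|\epsilon\|^2\mid\chi_s=1]\le200\kappa=0.01$. So given $\chi_s=1$, the event $\|\epsilon\|>1$ has probability at most $0.01$. Hence, with probability at least $0.45h_s$, the perturbation is admissible and misclassifies $z_s$. Multiplying by $\omega_s$ and summing proves the claim. ∎

### B.4 Overlapping Groups Spread Every Large Set

**Lemma B.3.** *Let $M\ge1$ be an integer, $0<\zeta\le1$ and $r=\lceil10\ln(e/\zeta)\rceil$. There are $r$ partitions of $[C]$ into $M$ possibly empty parts, with all parts listed as $G_1,\dots,G_{rM}$, such that the following holds. For every $x\in[0,1]^C$ with $H:=\sum_ix_i\ge\zeta C$, and every $U\ge2000\max\{1,H/M\}$,*
$$
\sum_j\min\{x(G_j),U\}\ge\tfrac56rH,\qquad\text{where }x(G)=\sum_{i\in G}x_i.
$$

*Proof.* In each partition, assign every class to an independent uniform part. Fix an integer $b\in[\zeta C,C]$ and let $\xi=\min\{b,M\}/(2000M)$. For $I\subseteq[C]$ with $|I|=b$ and $J\subseteq[rM]$ with $|J|\le\xi rM$, put
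$$
N(I,J)=\sum_{j\in J}|I\cap G_j|.
$$
This is a sum of $rb$ independent indicators with mean at most $\xi rb$. By the Chernoff bound and $\xi\le1/2000$,
$$
\Pr\big(N(I,J)\ge rb/12\big)\le(12e\xi)^{rb/12}\le\xi^{rb/24}.
$$
There are at most $(e/\zeta)^b$ choices of $I$, and at most $(e/\xi)^{\xi rM}\le\xi^{-rb/1000}$ choices of $J$. The total failure probability for this $b$ is at most
$$
(e/\zeta)^b\,2000^{-rb/25}\le e^{-2b}.
$$
These probabilities sum to less than one. Fix partitions for which $N(I,J)<rb/12$ for all such $b$, $I$ and $J$.

Given $x$ and $U$, let $J=\{j:x(G_j)>U\}$. Note that $\sum_jx(G_j)=rH$. If $H\le1$, then $J$ is empty and the claim follows. Otherwise take $b=\lceil H\rceil\le2H$. Then $|J|\le rH/U\le\xi rM$. Since $0\le x_i\le1$ and $\sum_ix_i\le b$,
$$
\sum_{j\in J}x(G_j)\le\max_{|I|=b}N(I,J)\le rH/6.
$$
The parts outside $J$ therefore contribute at least $5rH/6$. ∎

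### B.5 Proof of Thm. 4.2

Write $\bar A=A/8\ge1$. Each use of (2) below holds once the absolute constant $K_0$ is large enough.

**Part (a).** Apply Lem. B.1 with $v=8R^2/\Delta$. By (2), for all $\|w\|\le R$,
$$
L_{bal}(w)\le\frac83\sum_s\omega_sp_s+\frac{2\Delta}3. \tag{6}
$$
Let $T=\{s:d_s^2\le\kappa\}$. By (5) and (2), each $s\notin T$ has $p_s\le q\exp(-\kappa Cn_C/(2v))\le\Delta/8$. For $s\in T$, (5) gives
$$
p_sd_s^2\le2v\omega_s\,p_s\ln(q/p_s)\le2v\omega_s\ln(2q).
$$
Set $h_s=p_s/\bar A$. The examples of one group have total weight at most $2/m$. The sum of $h_sd_s^2$ over its members in $T$ is thus at most $4v\ln(2q)/(\bar Am)$, which is at most $\kappa$ by the assumption on $m$. Applying Lem. B.2 in each group gives
$$
L_S^\alpha(w)\ge3.6\sum_{s\in T}\omega_sp_s\ge\frac83\sum_s\omega_sp_s-\frac\Delta3.
$$
Together with (6), this proves (1).

**Common step for (b) and (c).** Inequality (1) is trivial when $L_{bal}(w)\le\Delta$. So consider $w$ with $\|w\|\le R$ and $\eta:=L_{bal}(w)>\Delta$. Define
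$$
D=400R^2\ln(100q/\Delta)=\Theta(R^2\Lambda),\qquad T=\{s:d_s^2\le D\omega_s/\eta\},\qquad u=\frac{\bar A\kappa\eta}D.
$$
Apply Lem. B.1 to each $v=100R^22^a$ with integer $0\le a\le\lceil\log_2(1/\Delta)\rceil$, dividing $\delta$ equally among these values. By (2), each confidence term is at most $\Delta/100$.

One of these values lies in $[100R^2/\eta,\,200R^2/\eta]$. For it, $\|w\|^2/v\le\eta/100$, and (5) gives $p_s\le\Delta/100$ outside $T$. Thus, with probability at least $1-\delta$, simultaneously for all such $w$,
$$
\omega(T)\ge\tfrac38\eta-0.03\eta\ge\eta/3. \tag{7}
$$

By (2), we also have $d_s^2\le D/(Cn_C\Delta)\le\kappa$ on $T$. Let $G$ be any set of examples that meets $T$. Apply Lem. B.2 to $T\cap G$ with $h_s=\bar A^{-1}\min\{1,u/\omega(T\cap G)\}$. Its hypothesis holds because $\sum h_sd_s^2\le uD/(\bar A\eta)=\kappa$. We obtain
$$
A\max_{\|\epsilon\|\le1}\sum_{s\in G}\omega_s\ell(w+\epsilon;z_s)\ge3.6\min\{\omega(T\cap G),u\}. \tag{8}
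$$
This also holds trivially when $G$ does not meet $T$.

**Part (b).** If $\bar A\kappa\ge D$, then $u\ge\eta$. By (7) and (8), the design with $r=M=1$ already gives $L_S^\alpha(w)\ge\eta$.

Otherwise, take the partitions of Lem. B.3 with $\zeta=\Delta/3$ and $M=\lceil2000D/(\bar A\kappa)\rceil$, and use weights $A/r$. The number of perturbations is $rM=O(R^2\Lambda\ln(1/\Delta)/A)$.

Let $x_i$ be the fraction of the training examples of class $i$ that lie in $T$. By (7), we may scale $x$ down so that its sum is $H=C\eta/3\ge\zeta C$. Put $U=Cu$. The choice of $M$ gives $U\ge2000H/M$, and the assumption $AC\Delta\ge K_0R^2\Lambda$ gives $U\ge2000$. By (8) and Lem. B.3,
$$
L_S^\alpha(w)\ge\frac{3.6}{rC}\sum_j\min\{x(G_j),U\}\ge\frac{3H}C=\eta.
$$

**Part (c).** Let $m=\lceil D/(\bar A\kappa)\rceil$, so that $mu\ge\eta$. Assign each example independently and uniformly to one of the groups $G_1,\dots,G_m$, with weight $A$.

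Regard the group index as part of the example. For $J\subseteq[m]$, the loss $\ell\cdot\mathbf 1\{\text{group index}\in J\}$ is $q$-linear and has balanced risk $\eta|J|/m$ at $w$. Repeat the derivation of (7), now dividing $\delta$ also among the $2^m$ sets $J$. Since $m=O(R^2\Lambda)$, condition (2) still makes each confidence term at most $\Delta/100$. Hence, with probability at least $1-\delta$, for all relevant $w$ and all $J$,
$$
\sum_{j\in J}\omega(T\cap G_j)\ge\frac38\,\eta\,\frac{|J|}m-0.03\eta.
$$
Take $J=\{j:\omega(T\cap G_j)<u\}$. Then
$$
\sum_j\min\{\omega(T\cap G_j),u\}\ge\frac38\,\eta\,\frac{|J|}m-0.03\eta+\Big(1-\frac{|J|}m\Big)\eta\ge\frac\eta3.
$$
Summing (8) over the groups gives $L_S^\alpha(w)\ge\eta$. ∎

## C. Proofs of Theorem 4.3 and Corollary 4.4

Take $K=\max\{10^6,\,2K_0,\,1000/c_0\}$.

**Proof of Thm. 4.3.** Since $R\ge K\beta A$, the assumptions imply those of Thm. 4.1, which gives the three lower bounds. They also imply (2) with $\delta=1/3$, and $AC\Delta\ge K_0R^2\Lambda$. The latter shows that $m=\lceil K_0R^2\ln(2q)/(A\Delta)\rceil$ is at most $C$, so a partition as in Thm. 4.2(a) exists. Thm. 4.2 now gives the three upper bounds. The ceilings affect only the constants, because $R^2/A\ge1$. ∎

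**Proof of Cor. 4.4.** Both $3K\Delta_*$ and $c_0\Delta_*/2$ lie in $[1/C,1/K]$. For either value, $\ln C\le\ln(2q)\le\Lambda\le3\ln C$.

For $\Delta=3K\Delta_*$, we have $KR^2\Lambda/\Delta\le AC=C\min\{A,n_C\}$. Thus Thm. 4.3 applies, and so does Thm. 4.2(a) with $m=C$. The stated orders follow because $1/\Delta\le1/\Delta_*\le3/\Delta^2$.

For $\Delta=c_0\Delta_*/2$, we have $Cn_C\Delta\ge\frac{c_0}2R^2\ln C\ge128\beta^2\Lambda$. If a class design certified this value, Thm. 4.1(d) would give $\Delta\ge c_0\Delta_*$, a contradiction. ∎
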